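# Crystallisation of Distance-Function Means of Stationary Planar Random Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fréchet mean of a random closed set in the $L^p$ metric of distance functions is studied, with all non-empty compact subsets of the window admitted as candidates. For a stationary planar random set satisfying a moment condition and a non-degeneracy condition, the mean is shown to be a triangular lattice. This holds exactly in rectangles of compatible size, and in the local limit in growing windows with negligible boundary.

The proof rests on two sharp inequalities for the distance from a typical point to a stationary planar set, or to the boundary of a planar open set of finite area. First, the expectation of any continuous unimodal function of this distance, bounded below, is at least its infimum over lattices. Second, if the distance is scaled to have mean one, then it dominates in the convex order the corresponding variable for the triangular lattice.

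*AMS Subject Classification (2020):* 60D05, 52C15, 60E15, 62M30.

*Keywords & Phrases:* contact distribution; convex order; crystallisation; Delaunay triangulation; distance average; distance function; Fréchet mean; random closed set; triangular lattice.

## 1. Introduction

This paper determines which set best represents a stationary random closed set in the plane, when sets are compared through their distance functions $\rho(x,F)=\inf\{\|x-y\|:y\in F\}$.

Baddeley and Molchanov [3] proposed to average a random set $X$ by looking for a set whose distance function is as near as possible to $\bar d(x)=\mathbf E\rho(x,X)$. Their *distance average* is the best candidate among the sublevel sets of $\bar d$; see [1, 11, 12] for variants and applications. If nearness is measured in $L^2$ and all compact sets compete, one obtains the Fréchet mean for Baddeley's metric [2]. This is also the form of the Bayes estimator used by Frigessi and Rue [10].

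The unrestricted problem is non-convex, and it differs most from the restricted one when $X$ is stationary. Then $\bar d$ is constant and, as noted in [3], the distance average is trivial. The Fréchet mean is instead the set whose distance function is *as nearly constant as possible*. It minimises the average of $\psi(\rho(x,K))$, where $\psi(r)=(r-\bar d)^2$, with no constraint on the cardinality or dimension of $K$.

Sharp results for such averages are known when $\psi$ is monotone and a constraint is imposed. The moment theorem of L. Fejes Tóth [9] shows that the triangular lattice is optimal for increasing $\psi$ at a given density of points. Bourne, Peletier and Theil [5] proved crystallisation for a related transport energy. The result closest to ours is due to Briani and Bucur [6]: the mean distance to the boundary of a planar domain is at most $\frac13+\frac14\log3$ times its inradius, and the triangular lattice is extremal. Their method has been extended to torsional rigidity in [7]. These theorems do not cover a function $\psi$ that penalises both small and large distances.

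Let $D$ be the distance from the origin to an almost surely non-empty stationary planar random closed set. Alternatively, let $D$ be the distance from a uniform point of a planar open set of finite area to its boundary. Let $H$ be the corresponding variable for a triangular lattice. We prove three results.

1. If $\psi$ is continuous, bounded below, and first non-increasing and then non-decreasing, then $\mathbf E\psi(D)$ is at least its infimum over lattices (Theorem 3.4).

2. If $0<\mathbf ED<\infty$, then
$$
\mathbf Ef\Big(\frac{D}{\mathbf ED}\Big)\ \ge\ \mathbf Ef\Big(\frac{H}{\mathbf EH}\Big)\qquad\text{for every continuous convex } f. \tag{1.1}
$$
The same holds for $D^\alpha$ and $H^\alpha$ with $0<\alpha\le2$. Among stationary sets, only triangular lattices give equality for a strictly convex $f$ (Theorems 4.2 and 4.3).

3. Under a moment condition and a non-degeneracy condition, the $L^p$ Fréchet means of a stationary planar random set, $1\le p<\infty$, are triangular lattices of a definite spacing. This is exact in rectangles that fit the lattice, and holds in the local limit in growing windows with negligible boundary (Theorems 5.2 and 5.3).

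Inequality (1.1) constrains the whole spherical contact distribution of the random set. The theorem of Briani and Bucur follows from it by taking $f(x)=x^q$ and letting $q\to\infty$. Taking $f(x)=x^2$ shows that the smallest possible coefficient of variation of $D$ is $0.3566\ldots$. The classical monotonicity property of parallel volumes [15] gives only the unattained bound $8^{-1/2}=0.3535\ldots$.

As in [6], we discretise the set and use a Delaunay triangulation. The new difficulty is that, for non-monotone $\psi$, a large obtuse triangle can contribute with the wrong sign. We deal with this by deforming whole trees of adjacent triangles (Proposition 3.3).

Section 2 fixes the terminology. Section 3 reduces the problem to lattices, and Section 4 singles out the triangular one. Fréchet means and examples are treated in Section 5, and their empirical counterparts in Section 6.

## 2. Contact Distances and Fréchet Means

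All sets lie in $\mathbb R^2$. We write $o$ for the origin, $|\cdot|$ for area and $x_+=\max(x,0)$. Random closed sets are assumed almost surely non-empty, unless they arise as weak limits. Convex functions are assumed finite and continuous on $[0,\infty)$.

**Definition 2.1.** A random variable $D$ is a *contact distance* if it has one of the following forms:

**(C1)** $D=\rho(\xi,\Omega^c)$, where $\Omega$ is a non-empty open set of finite area and $\xi$ is uniform in $\Omega$;

**(C2)** $D=\rho(o,Y)$, where $Y$ is a stationary random closed set.

A periodic closed set becomes stationary when it is shifted by a uniform point of a period cell. For a lattice $\Lambda$ of rank two, the resulting contact distance is denoted by $D_\Lambda$.

**Example 2.2.** An *$s$-lattice* is the vertex set of an edge-to-edge tiling by equilateral triangles of circumradius $s$, in any position and orientation. It has spacing $\sqrt3s$ and intensity $\lambda_s=2/(3\sqrt3s^2)$. Its contact distance is $sH$, where $H$ has a positive density on $(0,1)$. Direct integration gives
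$$
\mathbf EH=\frac13+\frac{\log3}{4},\qquad \mathbf EH^2=\frac5{12},\qquad \mathbf P\{sH\le r\}=\lambda_s\pi r^2\quad(r\le\sqrt3s/2). \tag{2.1}
$$

**Definition 2.3.** A function $\psi:[0,\infty)\to\mathbb R$ is *unimodal* if it is continuous, bounded below, and satisfies $\psi(r)\le\max(\psi(r_1),\psi(r_2))$ whenever $r_1\le r\le r_2$. Its *lattice value* is
$$
\ell(\psi)=\inf_\Lambda\mathbf E\psi(D_\Lambda).
$$

Very fine lattices show that $\ell(\psi)\le\psi(0)$.

Put $d(x,F)=\rho(x,F)^\alpha$. The exponents $\alpha=1$ and $\alpha=2$ give the metric and square distance functions of [3]. For a compact window $W$ of positive area and $1\le p<\infty$, let
$$
\Delta_W(F_1,F_2)=\Big(\int_W|d(x,F_1)-d(x,F_2)|^p\,dx\Big)^{1/p}.
$$

**Definition 2.4.** Suppose that $\mathbf E\,d(o,X)^p<\infty$. A *Fréchet mean* of $X$ in $W$ is a non-empty compact set $K\subset W$ minimising
$$
J_W(K)=|W|^{-1}\,\mathbf E\,\Delta_W(K,X)^p .
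$$

A minimiser exists, because $J_W$ is continuous in the Hausdorff metric. For $p=2$, minimising $J_W$ is the same as minimising $\int_W(d(x,K)-\mathbf E\,d(x,X))^2dx$.

## 3. Reduction to Lattices

### 3.1. The profile of a triangle

For $h,r>0$ put
$$
\theta_h(r)=\arcsin\min(1,h/r).
$$
This function is continuous, non-increasing in $r$ and non-decreasing in $h$. Moreover,
$$
\theta_{h_1}(r)+\theta_{h_2}(r)-\pi/2\quad\text{has the sign of}\quad h_1^2+h_2^2-r^2. \tag{3.1}
$$

**Lemma 3.1.** *Let $h_1,h_2,h_3\le R$ and $\theta_{h_1}(R)+\theta_{h_2}(R)=\theta_{h_3}(R)$. Put $t=(h_1^2+h_2^2)^{1/2}$. Then $\theta_{h_1}+\theta_{h_2}\ge\theta_{h_3}$ on $[R,\infty)$, and $\theta_{h_1}+\theta_{h_2}\le\theta_{h_3}$ on $[t,R]$.*

PROOF. For $0<c\le1$, the function $g_c(x)=\arcsin(c\sin x)$ is strictly increasing and concave on $[0,\pi/2]$, and $g_c(0)=0$. Hence $g_c(x+y)\le g_c(x)+g_c(y)$ whenever $x,y\ge0$ and $x+y\le\pi/2$. Also, $\theta_h(r')=g_{r/r'}(\theta_h(r))$ for $h\le r\le r'$. The first assertion follows.

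Now let $t\le r\le R$. By (3.1), $\theta_{h_1}(r)+\theta_{h_2}(r)\le\pi/2$, which settles the case $r\le h_3$. If $r>h_3$, then
$$
g_{r/R}\big(\theta_{h_1}(r)+\theta_{h_2}(r)\big)\le\theta_{h_1}(R)+\theta_{h_2}(R)=g_{r/R}\big(\theta_{h_3}(r)\big).\qquad\square
$$

Let $T$ be a triangle with circumradius $R_T$, sides $2h_i$ and opposite angles $A_i$, where $A_3$ is the largest. Then $\theta_{h_i}(R_T)=\min(A_i,\pi-A_i)$. Define the *profile* of $T$ by $\sigma_T(r)=0$ for $r\ge R_T$ and, for $0<r<R_T$, by
$$
\sigma_T=\begin{cases}\theta_{h_1}+\theta_{h_2}+\theta_{h_3}-\pi, & A_3\le\pi/2,\\ \theta_{h_1}+\theta_{h_2}-\theta_{h_3}, & A_3\ge\pi/2.\end{cases} \tag{3.2}
$$
The two expressions agree for right triangles, and $\sigma_T$ is continuous. For continuous $\varphi$ put
$$
I_\varphi(T)=2\int_0^\infty\varphi(r)\,\sigma_T(r)\,r\,dr .
$$

This quantity comes from a signed decomposition of $T$, of the kind used for second moments in [8]. Let $C$ be the circumcentre. For each side, with midpoint $M$, and each of its endpoints $P$, take the right triangle $PMC$. Count it positively if the angle of $T$ opposite that side is acute, and negatively if it is obtuse. (It is degenerate if the angle is right.) The six signed indicator functions add up to $1_T$ almost everywhere.

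If the side has length $2h$, the circle of radius $r<R_T$ about $P$ meets $PMC$ in an arc of angle $\theta_h(r)-\theta_h(R_T)$. Therefore
$$
I_\varphi(T)=\sum\pm\int_{PMC}\varphi(\|x-P\|)\,dx,\qquad I_1(T)=|T|. \tag{3.3}
$$

Let $K$ be a locally finite set with bounded distance function, and fix a Delaunay triangulation of $K$; see [13]. No point of $K$ lies inside the circumcircle of a triangle. In particular, the two angles opposite any side add up to at most $\pi$.

Call a side *free* if the closed disc having it as a diameter contains no third point of $K$. Call a finite family $\mathcal T$ of triangles of the triangulation *admissible* if every side belonging to exactly one member of $\mathcal T$ is free.

**Lemma 3.2.**

1. *If $\mathcal T$ is admissible and $\Pi$ is its union, then $\int_\Pi\varphi(\rho(x,K))\,dx=\sum_{T\in\mathcal T}I_\varphi(T)$.*
2. *If $T$ is non-obtuse and $\Lambda$ is the lattice generated by its sides, then $I_\varphi(T)=|T|\,\mathbf E\varphi(D_\Lambda)$.*

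PROOF. Suppose that two members of $\mathcal T$ share a side of length $2h$ with endpoint $P$. Let $C,C'$ be their circumcentres and $A,A'$ the angles opposite that side. On the perpendicular bisector, $C$ and $C'$ have coordinates $h\cot A$ and $-h\cot A'$, and $\cot A+\cot A'\ge0$. So the signed triangles $PMC$ and $PMC'$ add up to the triangle $PCC'$. This triangle lies in the Voronoi cell of $P$, since its vertices do.

For a free side, $PMC$ has positive sign and lies in the Voronoi cell of $P$ for the same reason. After this grouping, $\|x-P\|$ can be replaced by $\rho(x,K)$ throughout (3.3). The indicators add up to $1_\Pi$ almost everywhere, which proves the first statement.

The translates of $T$ and $-T$ form a Delaunay triangulation of $\Lambda$, because the two angles opposite each side are equal and non-obtuse. Here $M$ is the midpoint of $CC'$, so each $PMC$ lies in the Voronoi cell of $P$. Finally, $T$ and its point reflection in the midpoint of a side form a period cell, and this reflection preserves the lattice. $\square$

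### 3.2. Removal of large obtuse triangles

The idea is to close up an obtuse angle like a hinge, until either it becomes right or the circumradius drops to a prescribed level $b$. This shortens the opposite side, so the change must be passed on to the neighbouring triangle.

**Proposition 3.3.** *Let $\mathcal T$ be admissible and $0<b<\infty$. To every $T\in\mathcal T$ one can assign a triangle $T^*$, which is non-obtuse or has circumradius at most $b$, in such a way that*
$$
\sum_{T\in\mathcal T}(\sigma_T-\sigma_{T^*})
$$
*vanishes on $(0,b]$ and is non-negative on $(b,\infty)$.*

PROOF. Put $T^*=T$ whenever $R_T\le b$. In all cases we shall have $R_{T^*}\le R_T$.

*Step 1: trees.* Call a side $e$ *long* if it is opposite an obtuse angle $A$ of some $T\in\mathcal T$. Such a side is not free, so it belongs to a second triangle $T'\in\mathcal T$. The angle of $T'$ opposite $e$ is at most $\pi-A<\pi/2$. Thus $e$ determines $T=T(e)$, and $R_{T'}\ge R_T$ by the sine rule.

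Call $T'$ the *parent* of $T$. If $T'$ is obtuse, its longest side is strictly longer than $e$. Hence the parent relation has no cycles, and it splits $\mathcal T$ into trees whose roots are the non-obtuse triangles.

For a long side $e$, let $\mathcal B(e)$ consist of $T(e)$ and all its descendants, and put $R(e)=R_{T(e)}$. For any other side, put $\mathcal B(e)=\emptyset$ and $R(e)=0$. Write $2h(e)$ for the length of $e$.

*Step 2: branches.* We use induction on the length of $e$. We construct $T^*$ for all $T\in\mathcal B(e)$, and a number $k(e)\in(0,h(e)]$, such that the function
$$
u_e=\theta_{h(e)}+\sum_{T\in\mathcal B(e)}(\sigma_T-\sigma_{T^*})
$$
has the following properties:

**(U1)** $u_e\ge\theta_{k(e)}$ on $(0,\infty)$, with equality on $(0,b]$;

**(U2)** $u_e(r)\ge\theta_{h(e)}(r')$ whenever $0<r\le r'$ and $r'\ge R(e)$.

Note that $u_e$ is continuous and equals $\theta_{h(e)}$ for $r\ge R(e)$. If $R(e)\le b$, then $u_e=\theta_{h(e)}$ everywhere, and we take $k(e)=h(e)$.

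Suppose that $R=R(e)>b$, and write $T=T(e)$ and $h=h(e)$. Let $e_1,e_2$ be the other sides of $T$, with opposite angles $A_1,A_2$, so that $A_1+A_2=\theta_h(R)$. The numbers $k_i=k(e_i)$ and the functions $u_i=u_{e_i}$ are already defined. Since $R(e_i)\le R$, property **(U2)** gives
$$
u_i\ge A_i\quad\text{on }(0,R]. \tag{3.4}
$$
Put
$$
R^*=\max\big(b,(k_1^2+k_2^2)^{1/2}\big),\qquad A^*=\theta_{k_1}(R^*)+\theta_{k_2}(R^*),\qquad k=k(e)=R^*\sin A^* .
$$
As $T$ is obtuse, $k_1^2+k_2^2<h^2<R^2$, whence $R^*<R$. By (3.1), $A^*\le\pi/2$.

Let $T^*$ have circumradius $R^*$ and angles $\theta_{k_1}(R^*)$, $\theta_{k_2}(R^*)$, $\pi-A^*$. Its sides are $2k_1,2k_2,2k$. Either $A^*=\pi/2$ or $R^*=b$, so $T^*$ is of the required type. If $R^*=b$, then $A^*=u_1(b)+u_2(b)$ by **(U1)**. In both cases, by (3.4),
$$
A^*\ge A_1+A_2=\theta_h(R). \tag{3.5}
$$

The family $\mathcal B(e)$ is the disjoint union of $\{T\}$, $\mathcal B(e_1)$ and $\mathcal B(e_2)$. Hence (3.2) yields $u_e=u_1+u_2-\sigma_{T^*}$ on $(0,R]$. There are three ranges to check.

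- On $(0,R^*]$ we have $u_e-\theta_k=(u_1-\theta_{k_1})+(u_2-\theta_{k_2})$. This is non-negative and vanishes on $(0,b]$. Moreover, $u_e\ge\theta_k\ge A^*\ge\theta_h(R)$ by (3.5).
- On $[R^*,R]$ we have $u_e=u_1+u_2$. This is at least $\theta_h(R)$ by (3.4). It is also at least $\theta_{k_1}+\theta_{k_2}\ge\theta_k$ by Lemma 3.1. At $r=R$ we obtain $\theta_h(R)\ge\theta_k(R)$, so $k\le h$.
- On $[R,\infty)$ we have $u_e=\theta_h\ge\theta_k$.

This proves **(U1)**. It also proves **(U2)**, because $\theta_h$ is non-increasing.

*Step 3: roots.* Let $T$ be a root. If $R=R_T\le b$, its tree contributes nothing, so assume $R>b$. Denote by $k_i,u_i$ the data attached to its three sides, and put
$$
S=\theta_{k_1}+\theta_{k_2}+\theta_{k_3},\qquad u=u_1+u_2+u_3 .
$$
By **(U1)** and **(U2)**, $u\ge\max(S,\pi)$ on $(0,R]$ and $u=S$ on $(0,b]$. Also $u(R)=\pi$. Therefore $S(b)\ge\pi\ge S(R)$, and $S(R^*)=\pi$ for some $R^*\in[b,R]$.

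Let $T^*$ have circumradius $R^*$ and angles $\theta_{k_i}(R^*)$, $i=1,2,3$. It is non-obtuse and has sides $2\min(k_i,R^*)$, so $\sigma_{T^*}=(S-\pi)_+$. The total contribution of the tree vanishes beyond $R$. On $(0,R]$ it equals
$$
u-\pi-(S-\pi)_+=u-\max(S,\pi),
$$
which is non-negative and vanishes on $(0,b]$. $\square$

### 3.3. The lattice bound

**Theorem 3.4.** *For every contact distance $D$ and every unimodal function $\psi$,*
$$
\mathbf E\psi(D)\ge\ell(\psi).
$$

PROOF. Put $\varphi=\psi-\ell(\psi)$. We may assume that the interval $\{\varphi<0\}$ is non-empty, with endpoints $0\le a<b\le\infty$. Then $\varphi$ is non-negative and non-increasing on $[0,a)$, and non-negative on $(b,\infty)$.

*Step 1: single triangles.* By Lemma 3.2, $I_\varphi(T)\ge0$ for every non-obtuse $T$. We show that the same holds if $T$ is obtuse and $R_T\le b$.

Put $t=(h_1^2+h_2^2)^{1/2}<h_3$. On $(0,t]$ we have $\sigma_T=\sigma_{T_0}\ge0$, where $T_0$ is the right triangle with legs $2h_1,2h_2$ and circumradius $t$. On $[t,R_T]$ we have $\sigma_T\le0$ by Lemma 3.1.

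If $t\ge a$, then $\varphi\le0$ on $[t,R_T]$, so $I_\varphi(T)\ge I_\varphi(T_0)\ge0$. If $t<a$, then $\varphi\ge\varphi(t)\ge0$ on $(0,t)$ and $\varphi\le\varphi(t)$ on $(t,R_T)$. In that case $I_\varphi(T)\ge\varphi(t)|T|\ge0$ by (3.3).

*Step 2: admissible families.* If $b<\infty$, then Lemma 3.2, Proposition 3.3 and Step 1 give
$$
\int_\Pi\varphi(\rho(x,K))\,dx=\sum_{T\in\mathcal T}I_\varphi(T)\ge\sum_{T\in\mathcal T}I_\varphi(T^*)\ge0 . \tag{3.6}
$$
If $b=\infty$, the first sum is non-negative by Step 1 alone.

*Step 3: open sets.* First let $\Omega$ be the interior of a finite union of closed dyadic squares. For small $\varepsilon=2^{-n}$, put $K=\varepsilon\mathbb Z^2\setminus\Omega$. The set $\Omega^c$ is a union of squares of this grid. Each of them is the union of two Delaunay triangles of $K$, since its closed circumdisc contains no further grid point.

The remaining triangles have union $\overline\Omega$. They form an admissible family, because grid edges of length $\varepsilon$ are free. Since $|\rho(x,K)-\rho(x,\Omega^c)|\le\varepsilon$, letting $\varepsilon\to0$ in (3.6) gives
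$$
\int_\Omega\varphi(\rho(x,\Omega^c))\,dx\ge0. \tag{3.7}
$$

For a general open set $\Omega$ of finite area, let $\Omega_n$ be the interior of the union of the closed dyadic squares of side $2^{-n}$ contained in $\Omega$. Then $\rho(x,\Omega_n^c)\uparrow\rho(x,\Omega^c)\le(|\Omega|/\pi)^{1/2}$. So (3.7) follows by bounded convergence. This settles **(C1)**.

*Step 4: stationary sets.* In case **(C2)** we may assume $\mathbf E\psi(D)<\infty$. Let $Q=(0,1)^2$, and apply (3.7) to $nQ\setminus Y$. Since $\varphi(0)\ge0$, we obtain
$$
\int_{nQ}\varphi\big(\min(\rho(x,Y),\rho(x,(nQ)^c))\big)\,dx\ge0 .
$$
Taking expectations gives $\mathbf E\varphi(\min(D,n\eta))\ge0$, where $\eta>0$ is the contact distance of $Q$, independent of $D$. The integrand is bounded below and is at most $\max(\varphi(0),\varphi(D))$. Dominated convergence completes the proof. $\square$

## 4. Extremal Property of the Triangular Lattice

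**Lemma 4.1.** *Let $0<\alpha\le2$. For every lattice $\Lambda$ there is $s>0$ such that $\mathbf Ef(D_\Lambda^\alpha)\ge\mathbf Ef((sH)^\alpha)$ for all convex $f$.*

PROOF. A reduced basis shows that $\Lambda$ is generated by the sides of a non-obtuse triangle. By scaling, assume that its circumradius is $1$. Put
$$
c_i=\cos^2A_i,\qquad \omega_i=\frac{\sin2A_i}{\sum_j\sin2A_j}.
$$

Let $U,V$ be independent and uniform on $(0,1)$, and put $Z=1-U^2$. The right triangles $PMC$ attached to the $i$th side have legs $\sin A_i$ and $\cos A_i$. The squared distance from $P$ to a uniform point of such a triangle is distributed as $V(1-Zc_i)$. By Lemma 3.2 and (3.3), the law of $D_\Lambda^2$ is the mixture of these laws with weights $\omega_i$. Jensen's inequality gives
$$
\mathbf Ef(D_\Lambda^\alpha)\ge\mathbf Ef\big(V^{\alpha/2}m(Z)\big),\qquad m(z)=\sum_i\omega_i(1-zc_i)^{\alpha/2}. \tag{4.1}
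$$
For the equilateral triangle all $c_i$ equal $1/4$. Hence $H^\alpha$ is distributed as $V^{\alpha/2}m_0(Z)$, where $m_0(z)=(1-z/4)^{\alpha/2}$.

We claim that $m/m_0$ is non-increasing on $[0,1]$. Differentiation gives
$$
\Big(\frac m{m_0}\Big)'(z)=-\frac{\alpha}{2(4-z)m_0(z)}\sum_i\omega_i(4c_i-1)(1-zc_i)^{\alpha/2-1}.
$$
Since $\alpha\le2$, the factor $(1-zc)^{\alpha/2-1}$ is non-decreasing in $c$. The last sum is therefore at least $(1-z/4)^{\alpha/2-1}\sum_i\omega_i(4c_i-1)$. In any triangle, $\sum\sin2A_i=4\prod\sin A_i$ and $\sum\sin4A_i=-4\prod\sin2A_i$. Thus
$$
\sum_i\omega_i(4c_i-1)=\frac{\sum_i(\sin2A_i+\sin4A_i)}{\sum_i\sin2A_i}=1-8\cos A_1\cos A_2\cos A_3\ge0 ,
$$
and the claim follows.

We finish with the usual single-crossing argument; see [14, Section 3.A]. Put $\gamma=\mathbf Em(Z)/\mathbf Em_0(Z)$ and $\delta=m-\gamma m_0$. Then $\mathbf E\delta(Z)=0$. By the claim, there is $z_0$ such that $\delta\ge0$ on $[0,z_0]$ and $\delta\le0$ on $[z_0,1]$.

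Let $g$ be convex, and let $q(z)$ be its right derivative at $\gamma m_0(z)$. The function $q$ is non-increasing, so
$$
\mathbf Eg(m(Z))-\mathbf Eg(\gamma m_0(Z))\ge\mathbf E\,q(Z)\delta(Z)=\mathbf E\,(q(Z)-q(z_0))\delta(Z)\ge0 .
$$
Apply this conditionally on $V$, with $g(x)=f(V^{\alpha/2}x)$. Together with (4.1), it proves the lemma with $s=\gamma^{1/\alpha}$. $\square$

**Theorem 4.2.** *Let $0<\alpha\le2$, and let $D$ be a contact distance with $0<\mathbf ED^\alpha<\infty$. Define $s$ by $\mathbf E(sH)^\alpha=\mathbf ED^\alpha$. Then, for every convex $f$,*
$$
\mathbf Ef(D^\alpha)\ge\mathbf Ef((sH)^\alpha). \tag{4.2}
$$

PROOF. The function $G(\gamma)=\mathbf Ef(\gamma H^\alpha)$ is convex on $[0,\infty)$. Subtracting $cx$ from $f(x)$ changes both sides of (4.2) by the same amount, and it subtracts $c\gamma\,\mathbf EH^\alpha$ from $G(\gamma)$. We may therefore assume that $G$ attains its minimum at $\gamma=s^\alpha$.

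Then $f$ is bounded below, for otherwise both $f$ and $G$ would decrease to $-\infty$. Hence $\psi(r)=f(r^\alpha)$ is unimodal. Lemma 4.1 gives $\ell(\psi)\ge G(s^\alpha)$, and Theorem 3.4 applies. $\square$

**Theorem 4.3.** *In Theorem 4.2, let $D=\rho(o,Y)$ with $Y$ stationary, and let $f$ be strictly convex on some interval $[0,\varepsilon]$. Then equality holds in (4.2) if and only if $Y$ is almost surely an $s$-lattice.*

PROOF. If $Y$ is almost surely an $s$-lattice, averaging over large squares shows that $D$ has the law of $sH$. Conversely, suppose that equality holds.

*Step 1: the law of $D$.* The function
$$
g(t)=\mathbf E(t-D^\alpha)_+-\mathbf E(t-(sH)^\alpha)_+
$$
is continuous, and it is non-negative by Theorem 4.2. The two variables have equal means, so Taylor's formula gives
$$
\mathbf E\phi(D^\alpha)-\mathbf E\phi((sH)^\alpha)=\int_{(0,\infty)}g(t)\,\phi''(dt) \tag{4.3}
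$$
for every convex $\phi$. Taking $\phi=f$ shows that $g=0$ on $[0,\varepsilon]$. By (2.1), it follows that $\mathbf P\{D\le r\}=\lambda_s\pi r^2$ for all small $r$.

Define $s'$ by $\mathbf E(s'H)^{\alpha/2}=\mathbf ED^{\alpha/2}$. Apply Theorem 4.2 with exponent $\alpha/2$ to the function $(t-x)_+$, where $t$ is small. The two sides are the same positive multiple of $\lambda_s$ and of $\lambda_{s'}$, respectively. Hence $s'\ge s$, that is, $\mathbf ED^{\alpha/2}\ge\mathbf E(sH)^{\alpha/2}$.

Now (4.3) with $\phi(x)=-\sqrt x$ forces $g\equiv0$. So $D$ has the law of $sH$.

*Step 2: the geometry of $Y$.* For an open disc $B$,
$$
\operatorname{card}(Y\cap B)\le\liminf_{n\to\infty}\frac{n^2}{\pi}\,\big|\{x\in B:\rho(x,Y)\le1/n\}\big| .
$$
Fatou's lemma yields $\mathbf E\operatorname{card}(Y\cap B)\le\lambda_s|B|$. If $B$ has radius $\sqrt3s/2$, then $\mathbf P\{Y\cap B\ne\emptyset\}=\lambda_s|B|$ by (2.1). Such a disc therefore almost surely contains at most one point of $Y$.

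Using discs with rational centres, we conclude that distinct points of $Y$ are almost surely at least $\sqrt3s$ apart. Similarly, $D\le s$ implies that almost surely $\rho(\cdot,Y)\le s$ everywhere.

Thus every Delaunay triangle of $Y$ has sides at least $\sqrt3s$ and circumradius at most $s$. By the sine rule, its smallest angle is at least $\pi/3$. It is therefore equilateral with side $\sqrt3s$, and $Y$ is an $s$-lattice. $\square$

Write $\|D\|_\beta=(\mathbf ED^\beta)^{1/\beta}$, and let $\|D\|_\infty$ be the essential supremum.

**Corollary 4.4.** *If $0<\alpha\le2$ and $\alpha<\beta\le\infty$, then every contact distance satisfies*
$$
\|D\|_\alpha\le\frac{\|H\|_\alpha}{\|H\|_\beta}\,\|D\|_\beta .
$$
*The constant is best possible in both cases **(C1)** and **(C2)**. In particular,*
$$
(\mathbf ED)^2\le\kappa\,\mathbf ED^2,\qquad \kappa=\frac{(4+3\log3)^2}{60}=0.8871\ldots
$$

PROOF. We may assume $0<\|D\|_\beta<\infty$. For finite $\beta$, take $f(x)=x^{\beta/\alpha}$ in (4.2). The case $\beta=\infty$ follows by a limit. A randomly shifted triangular lattice gives equality in case **(C2)**. Large open squares with the points of a triangular lattice removed approach equality in case **(C1)**. $\square$

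The case $\alpha=1$, $\beta=\infty$ of **(C1)** is the inequality of [6].

**Example 4.5.** Some restriction on $\alpha$ is necessary, although we do not claim that $2$ is the largest possible value. Let $Y$ be a stationary family of parallel lines at spacing $2$. Then $D$ is uniform on $[0,1]$, and $\mathbf ED^\alpha=1/(\alpha+1)$. On the other hand, $\mathbf P\{H>1-t\}=O(t^2)$, so $\mathbf EH^\alpha=O(\alpha^{-2})$. For large $\alpha$ we get $s>1$, and (4.2) fails for $f(x)=(x-1)_+$.

By the proof of Theorem 4.2, it follows that the infimum in Theorem 3.4 cannot always be restricted to triangular lattices.

## 5. Fréchet Mean of a Stationary Random Set

From now on $X$ is a stationary random closed set, $0<\alpha\le2$ and $1\le p<\infty$. We assume:

**(A1)** $\mathbf E\,d(o,X)^p<\infty$;

**(A2)** $\mathbf P\{o\in X\}<1$ if $p>1$, and $\mathbf P\{o\in X\}<1/2$ if $p=1$.

Put $f(t)=\mathbf E|t-d(o,X)|^p$. By stationarity,
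$$
J_W(K)=\frac1{|W|}\int_Wf(d(x,K))\,dx. \tag{5.1}
$$
The function $f$ is convex and grows at least linearly. Condition **(A2)** says exactly that $f'(0+)<0$. If it fails, then $f$ is non-decreasing and the whole window is a Fréchet mean.

The function $f$ is strictly convex on some interval $[0,\varepsilon]$. This is clear for $p>1$. For $p=1$, the measure $f''$ is twice the law of $d(o,X)$. Choose $\varepsilon>0$ such that the event $\{d(o,X)>\varepsilon\}$ has positive probability. On this event the continuous function $d(\cdot,X)$ takes all values in $[0,\varepsilon]$. It therefore enters any given open subinterval at some rational point. By stationarity, $f''$ charges that subinterval.

Consequently $G(\gamma)=\mathbf Ef(\gamma H^\alpha)$ is strictly convex, tends to infinity, and satisfies $G'(0+)<0$. Denote its unique minimum point by $s_*^\alpha>0$, and put $v=G(s_*^\alpha)$.

**Proposition 5.1.** *Under **(A1)** and **(A2)**, every stationary random closed set $Y$ satisfies $\mathbf Ef(d(o,Y))\ge v$. Equality holds if and only if $Y$ is almost surely an $s_*$-lattice.*

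PROOF. If $\mathbf E\,d(o,Y)=\infty$, the left side is infinite. If $\mathbf E\,d(o,Y)=0$, it equals $G(0)>v$. Otherwise Theorem 4.2 gives $\mathbf Ef(d(o,Y))\ge G(s^\alpha)\ge v$. The equality case follows from Theorem 4.3 and the uniqueness of $s_*$. $\square$

**Theorem 5.2.** *Assume **(A1)** and **(A2)**, and let $W$ be a rectangle. Then $J_W(K)\ge v$ for all non-empty compact $K\subset W$. If the two side lengths are integer multiples of $\sqrt3s_*/2$ and $3s_*/2$, respectively, then $\min J_W=v$. In that case the Fréchet means are exactly the sets $\Lambda\cap W$, where $\Lambda$ is an $s_*$-lattice symmetric in the four sides of $W$.*

PROOF. Let $\widetilde K$ be the periodic closed set obtained from $K$ by repeated reflection in the sides of $W$. Then $\widetilde K\cap W=K$. The map folding the plane onto $W$ is $1$-Lipschitz, fixes $W$, and sends $\widetilde K$ onto $K$. Hence $\rho(x,\widetilde K)=\rho(x,K)$ for $x\in W$.

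By (5.1), $J_W(K)=\mathbf Ef(d(o,Y))$, where $Y$ is a uniform random shift of $\widetilde K$. Proposition 5.1 shows that $J_W(K)\ge v$, with equality exactly when $\widetilde K$ is an $s_*$-lattice.

It remains to check that such a lattice exists for the stated side lengths. The lattice generated by $(\sqrt3s_*,0)$ and $(\sqrt3s_*/2,\,3s_*/2)$ is symmetric in all the lines $x_1=j\sqrt3s_*/2$ and $x_2=3js_*/2$, $j\in\mathbb Z$. $\square$

Call a sequence of windows $W_n$ *regular* if
$$
|\{x:\rho(x,\partial W_n)\le t\}|\,/\,|W_n|\to0\qquad\text{for every }t>0 .
$$
For $L,\varepsilon>0$, say that $K$ is *$(L,\varepsilon)$-crystalline at $x$* if there is an $s_*$-lattice $\Lambda$ with
$$
\sup_{\|y-x\|\le L}|\rho(y,K)-\rho(y,\Lambda)|<\varepsilon .
$$
The position and orientation of $\Lambda$ may depend on $x$. Let $c_{L,\varepsilon}(K,W)$ be the fraction of the area of $W$ occupied by such points.

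**Theorem 5.3.** *Assume **(A1)** and **(A2)**, and let $(W_n)$ be regular. Then $\min J_{W_n}\to v$. If $K_n\subset W_n$ are Fréchet means, or more generally satisfy $J_{W_n}(K_n)\to v$, then*
$$
c_{L,\varepsilon}(K_n,W_n)\to1\qquad\text{for all }L,\varepsilon>0 .
$$

PROOF. Fix an $s_*$-lattice $\Lambda$. On $W_n$, the set $(\Lambda\cap W_n)\cup\partial W_n$ has distance function $\min(\rho(x,\Lambda),\rho(x,\partial W_n))$. This is at most $s_*$, and it equals $\rho(x,\Lambda)$ except within distance $s_*$ of $\partial W_n$. By regularity, $\limsup\min J_{W_n}\le v$.

Now let $K_n$ be any sets with $\limsup J_{W_n}(K_n)\le v$. Put $Y_n=K_n-\xi_n$, where $\xi_n$ is uniform in $W_n$. The space of closed sets is compact and metrisable in the Fell topology. Convergence in this space is locally uniform convergence of distance functions, with $\rho(\cdot,\emptyset)=\infty$; see [12].

Every subsequence of $(Y_n)$ therefore has a further subsequence converging in distribution to some $Y$. For fixed $y$, regularity implies that the total variation distance between $\xi_n$ and $\xi_n+y$ tends to zero. Hence $Y$ is stationary.

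The map $F\mapsto f(d(o,F))$ is continuous with values in $[0,\infty]$, and it is infinite at $\emptyset$. Along the chosen subsequence,
$$
\mathbf Ef(d(o,Y))\le\liminf J_{W_n}(K_n)\le v .
$$
So $Y$ is almost surely non-empty. By Proposition 5.1, it is almost surely an $s_*$-lattice, and $J_{W_n}(K_n)\to v$ along the subsequence.

The closed sets that are $(L,\varepsilon)$-crystalline at $o$ form an open family containing all $s_*$-lattices. The probability that $Y_n$ belongs to this family is $c_{L,\varepsilon}(K_n,W_n)$, which therefore tends to $1$ along the subsequence. As the initial subsequence was arbitrary, all the assertions follow. $\square$

**Example 5.4.** For $\alpha=1$ and $p=2$, minimising $G$ with the help of (2.1) gives
$$
s_*=\frac{4+3\log3}{5}\,\bar d=1.4591\ldots\times\bar d,\qquad \bar d=\mathbf E\rho(o,X).
$$
The distance average of [3] is the whole window, and its distance function has mean squared deviation $\bar d^{\,2}$ from $\bar d$. The lattice reduces this to $(1-\kappa)\bar d^{\,2}=0.1128\ldots\times\bar d^{\,2}$.

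For a Poisson process of intensity $\lambda$ we have $\bar d=1/(2\sqrt\lambda)$. Its mean, in the sense of Theorems 5.2 and 5.3, is thus a triangular lattice of intensity approximately $0.723\lambda$.

**Example 5.5.** Following [3, Example 5.12], let $X'=K_0\cup X$ be a fixed compact set observed in stationary noise. Then
$$
0\le d(x,X)-d(x,X')\le d(x,X)\,1_{\{d(x,X)>d(x,K_0)\}} .
$$
The $p$th moment of the right side is bounded and tends to zero as $\|x\|\to\infty$. Hence $|W_n|^{-1}\mathbf E\Delta_{W_n}(X,X')^p\to0$ for regular windows. By Minkowski's inequality, the Fréchet means $K_n$ of $X'$ satisfy $J_{W_n}(K_n)\to v$. So Theorem 5.3 applies to them too.

**Example 5.6.** In image analysis the distance is often truncated or otherwise transformed [2]. Replace $d$ by $w(\rho)$, where $w$ is continuous and non-decreasing and $\mathbf E|w(\rho(o,X))|^p<\infty$. Then $\psi(r)=\mathbf E|w(r)-w(\rho(o,X))|^p$ is unimodal. Theorem 3.4 and the reflection argument give $J_W\ge\ell(\psi)$ for every rectangle $W$. Thus the limiting optimal value in large squares is still an infimum over lattices, though we make no claim about their shape.

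## 6. Empirical Fréchet Means

Let $X_1,X_2,\ldots$ be independent copies of $X$. An *empirical Fréchet mean* of $N_n$ observations in $W_n$ is a measurably chosen minimiser $K_n^*$ of
$$
J_n^*(K)=\frac1{N_n|W_n|}\sum_{i=1}^{N_n}\Delta_{W_n}(K,X_i)^p
$$
over non-empty compact $K\subset W_n$. The next result requires no ergodicity, and no relation between the sample size and the size of the window.

**Theorem 6.1.** *Assume **(A1)** and **(A2)**. If $(W_n)$ is regular and $N_n\to\infty$, then $J_{W_n}(K_n^*)\to v$ and $c_{L,\varepsilon}(K_n^*,W_n)\to1$ in probability, for all $L,\varepsilon>0$.*

PROOF. Let $\mu$ be the law of $d(o,X)$, and let $\mu_{n,x}$ be the empirical law of $d(x,X_i)$, $i\le N_n$. Write $\mathcal W_p$ for the Wasserstein distance of order $p$, and $\delta_t$ for the unit mass at $t$.

The quantities $J_{W_n}(K)$ and $J_n^*(K)$ are the averages over $x\in W_n$ of $\mathcal W_p(\delta_{d(x,K)},\mu)^p$ and $\mathcal W_p(\delta_{d(x,K)},\mu_{n,x})^p$, respectively. The triangle inequality and Minkowski's inequality give
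$$
\sup_K\big|J_n^*(K)^{1/p}-J_{W_n}(K)^{1/p}\big|\le\zeta_n,\qquad \zeta_n^p=\frac1{|W_n|}\int_{W_n}\mathcal W_p(\mu_{n,x},\mu)^p\,dx .
$$
By stationarity, $\mathbf E\zeta_n^p=\mathbf E\,\mathcal W_p(\mu_{n,o},\mu)^p$. This tends to zero for empirical measures of any law on the line with a finite $p$th moment; see [4, Section 2].

Since $K_n^*$ minimises $J_n^*$,
$$
(\min J_{W_n})^{1/p}\le J_{W_n}(K_n^*)^{1/p}\le(\min J_{W_n})^{1/p}+2\zeta_n .
$$
Thus $J_{W_n}(K_n^*)\to v$ in probability. Every subsequence has a further subsequence along which this convergence is almost sure. Theorem 5.3 then applies to almost every realisation. $\square$
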